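# Parameter drift in iterative methods for systems of variational inequalities: the sharp almost-everywhere exponents are 1/2 and 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guan, Ceng and Hu proposed an implicit and an explicit method for a constrained system of two monotone variational inequalities in a Hilbert space. Both methods replace the parameters $(\lambda,\nu)$ of the system by approximations. We determine how accurate these must be when the operators and $\nu$ are fixed and $\lambda$ is typical. Let $\theta_t\to0$ and $\beta_n\to0$, with $\sum\beta_n=\infty$, be the weights of the two methods. For almost every $\lambda$ at which the problem is solvable, the implicit method tolerates errors $o(\theta_t^{1/2})$ and the explicit method tolerates errors $O(\beta_n^{3/4})$. In infinite dimensions neither power can be multiplied by a factor tending to infinity. For each such factor we construct a uniquely solvable system on which the explicit method can be made to diverge at every $\lambda>0$, although the implicit method converges whenever $\lambda_t\to\lambda$ and $\nu_t=\nu$. We also find sharp bounds for the Hausdorff dimension of the exceptional parameters, and show that for gradients of convex functions the exponent $3/4$ drops to $1/2$.

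**MSC:** 47J20; 47J25; 47H05; 47H09; 28A78

**Keywords:** General system of variational inequalities; Continuous monotone mapping; Parameter drift; Resonance; Hausdorff measure

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. A mapping $F:C\to H$ is monotone if $\langle Fx-Fy,x-y\rangle\ge0$ on $C\times C$. For continuous monotone $F$ and $r>0$, we write $F_r=(I+r(F+N_C))^{-1}$ for its resolvent.

Following work of Ceng, Wang and Yao [1], Jung [2] studied a general system of variational inequalities (GSVI) for continuous monotone $F_1,F_2$. It asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\lambda F_1x^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\nu F_2y^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

The points $x^*$ are the fixed points of $R_{\lambda,\nu}=F_{1,\lambda}F_{2,\nu}$. Jung approximated them by two methods in which $\lambda$ and $\nu$ stay fixed.

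In 2018, Wang, Guan, Ceng and Hu [3] added equilibrium constraints and allowed the parameters to vary. Their methods are

$$x_t=P_C\big[(I-\theta_tA)v_t+\theta_t\big(t\gamma Vx_t+(I-t\mu G)v_t\big)\big],\qquad v_t=S_tR_{\lambda_t,\nu_t}x_t,\tag{1.2}$$

$$x_{n+1}=P_C\big[(I-\beta_nA)v_n+\beta_n\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)v_n\big)\big],\qquad v_n=S_nR_{\lambda_n,\nu_n}x_n.\tag{1.3}$$

Here $S_t,S_n$ enforce the constraints; the hypotheses are listed in Sections 2 and 3. We call

$$\epsilon_t=|\lambda_t-\lambda|+|\nu_t-\nu|,\qquad\epsilon_n=|\lambda_n-\lambda|+|\nu_n-\nu|$$

the *drift*. Theorems 3.2 and 3.3 of [3] require no rate of decay for the drift. Their proofs treat $\operatorname{Fix}(R_{\lambda,\nu})$ as independent of $(\lambda,\nu)$, which it need not be: for $C=\mathbb R$, $F_1=I$ and $F_2\equiv-1$ it equals $\{\nu/\lambda\}$.

The established perturbation theory gives convergence when the drift is $o(\theta_t)$, respectively $o(\beta_n)$ or summable; see Xu [4], López, Martín-Márquez and Xu [5], and Alber and Ryazantseva [6]. Recent work treats summable errors quantitatively [7], or obtains approximate solutions under nonsummable errors [8]. These results use only the size of the error.

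We show that much larger drift is harmless outside a small set of $\lambda$, and we find the limit of this improvement. Fix the operators and $\nu$, and let $\mathcal H^h$ denote Hausdorff measure, $0<h\le1$. Among the $\lambda$ for which the constrained problem is solvable, the following drifts are tolerated.

| Method | Outside an $\mathcal H^h$-null set | Almost everywhere |
|---|---|---|
| Implicit | $o(\theta_t^{1/(1+h)})$ | $o(\theta_t^{1/2})$ |
| Explicit | $o(\beta_n^{(2+h)/(2+2h)})$ | $O(\beta_n^{3/4})$ |
| Explicit, $F_1,F_2$ gradients | $o(\beta_n^{1/(1+h)})$ | $o(\beta_n^{1/2})$ |

Examples in $\ell^2$ show that every entry becomes false when multiplied by a factor tending to infinity, however slowly. The principal example is Theorem 4.2. It hides slow rotations in $F_1$ which barely affect the solutions of (1.1), but with which the explicit method can resonate at every $\lambda$.

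The upper bounds borrow the idea of Struwe's monotonicity trick [9], namely to exploit the almost-everywhere regularity of a monotone function of the parameter. Since (1.1) has no energy in general, that function has to be constructed. The exponent $1/2$ resembles the classical noise condition for least-squares regularization [10]. We know of no earlier counterpart of the exponent $3/4$ or of the dimension bounds for these methods.

## 2 Preliminaries and lemmas

The facts in this paragraph and the next are recorded in [3]. The resolvent $F_r$ is firmly nonexpansive, and

$$\|F_{r'}x-F_rx\|\le\frac{|r'-r|}{r}\|x-F_rx\|.\tag{2.1}$$

If $T:C\to C$ is a continuous pseudocontraction, that is, $I-T$ is monotone, then $T_r:=(I-T)_r$ has the same fixed points as $T$. By the demiclosedness principle, if $Q:C\to C$ is nonexpansive, $x_j\rightharpoonup x$ and $x_j-Qx_j\to0$, then $Qx=x$.

For $1\le i\le N$, let $B_i:C\to H$ be $\mu_i$-inverse-strongly monotone and let $\varphi_i:C\to\mathbb R$ be convex and lower semicontinuous. Let $\Theta_i$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Assume one of the coercivity conditions (B1), (B2) of [3]. Then for $x\in H$ there is exactly one $z=T_r^{(\Theta_i,\varphi_i)}x\in C$ with

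$$\Theta_i(z,y)+\varphi_i(y)-\varphi_i(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,$$

and $T_r^{(\Theta_i,\varphi_i)}$ is firmly nonexpansive. For every $r$, the fixed points of $Q_{i,r}=T_r^{(\Theta_i,\varphi_i)}(I-rB_i)$ form the solution set $\mathrm{GMEP}(\Theta_i,\varphi_i,B_i)$ of the generalized mixed equilibrium problem.

Fix $r_*>0$ and intervals $[c_i,d_i]\subset(0,2\mu_i)$. Put

$$K=\operatorname{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{GMEP}(\Theta_i,\varphi_i,B_i),\qquad\mathcal S=\{T_rQ_{N,r_N}\cdots Q_{1,r_1}:r\ge r_*,\ r_i\in[c_i,d_i]\}.$$

The set $K$ is closed and convex. The members of $\mathcal S$ are nonexpansive and fix every point of $K$.

**Lemma 2.1** *There is $c>0$ such that*

$$c\|z-Sz\|^2\le\|z-p\|^2-\|Sz-p\|^2,\quad\forall S\in\mathcal S,\ z\in C,\ p\in K.$$

*If, for a fixed $p\in K$, the right side tends to $0$ along a sequence $(S_j,z_j)$ with $z_j\rightharpoonup\bar z$, then $\bar z\in K$.*

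*Proof* Each of the $2N+1$ resolvents and forward steps $U$ making up $S$ satisfies

$$\|Ux-Uy\|^2\le\|x-y\|^2-c_0\|(I-U)x-(I-U)y\|^2,\qquad c_0=\min_i\{1,2\mu_i/d_i-1\}.$$

Adding these inequalities gives the first claim with $c=c_0/(2N+1)$. It gives the same bound for $\|z-Q_{i,r_i}\cdots Q_{1,r_1}z\|$. Hence, along the sequence, all residuals $z_j-Q_{i,r_i}z_j$ and $z_j-T_rz_j$ tend to zero.

Let $e,e'$ be the residuals of one such mapping at one point, for parameters $r\le r'$. Adding the two defining inequalities gives $\langle e/r-e'/r',e'-e\rangle\ge0$. Thus $(\|e\|-\|e'\|)(\|e\|/r-\|e'\|/r')\le0$, and so $\|e\|\le\|e'\|$. The residuals of the fixed mappings $Q_{i,c_i}$ and $T_{r_*}$ therefore tend to zero, and demiclosedness applies. □

**Lemma 2.2** ([11, Theorem 6.9], applied to a Stieltjes measure) *If $U$ is bounded and nondecreasing on an interval and $0<h\le1$, then $U(t+\sigma)-U(t-\sigma)=O(\sigma^h)$ as $\sigma\downarrow0$, for $\mathcal H^h$-almost every $t$.*

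Call a set $W$ *$h$-full* if $\mathcal H^h(W\cap J)=\mathcal H^h(J)$ for every compact interval $J\subset(0,\infty)$. For $h=1$ this means that $W$ contains almost every positive number. For $h<1$ it means that $W$ has infinite $\mathcal H^h$-measure in every nondegenerate $J$. The property survives the map $\tau\mapsto1/\tau$ and the removal of an $\mathcal H^h$-null set.

**Lemma 2.3** (Mass transference principle [12], special case) *Let $0<r_j\to0$ and $0<h\le1$. If every real number lies in infinitely many intervals $[t_j-r_j^h,t_j+r_j^h]$, then the set of numbers lying in infinitely many $[t_j-r_j,t_j+r_j]$ is $h$-full.*

## 3 Main results

The following assumptions are in force from now on.

- $F_1,F_2:C\to H$ are continuous and monotone, $\mathcal F_i=F_i+N_C$, and $\nu>0$ is fixed.
- $S_t,S_n\in\mathcal S$.
- $A$ is bounded, linear and self-adjoint, and $\langle Ax,x\rangle\ge(1+\kappa)\|x\|^2$ for some $\kappa\in(0,1)$.
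- $V:C\to C$ is $l$-Lipschitzian, and $G:C\to C$ is $\rho$-Lipschitzian and $\eta$-strongly monotone.
- $0<\mu<2\eta/\rho^2$ and $0\le\gamma l<1-\sqrt{1-\mu(2\eta-\mu\rho^2)}$.
- $0<\theta_t\to0$ as $t\to0$, and (1.2) is considered for small $t>0$.
- $\alpha_n\in[0,1]$, $\beta_n\in(0,1]$, $\alpha_n\to0$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

Put $\Omega(\lambda)=K\cap\operatorname{Fix}(R_{\lambda,\nu})$ and $P=\{\lambda>0:\Omega(\lambda)\ne\emptyset\}$. For $\lambda\in P$, the target of both methods is the unique $\tilde x=\tilde x(\lambda)\in\Omega(\lambda)$ with

$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Omega(\lambda).\tag{3.1}$$

The methods read $x_t=\Phi_tx_t$ and $x_{n+1}=\Phi_nx_n$, with mappings of the form

$$\Phi x=P_C\big[v-\beta(A-I)v+\alpha\beta(\gamma Vx-\mu Gv)\big],\qquad v=SR_{\hat\lambda,\hat\nu}x.\tag{3.2}$$

For $\alpha\in[0,1]$ and $0<\beta\le\|A\|^{-1}$, the mapping $\Phi$ is a contraction with constant $1-\kappa\beta$. This is the computation preceding Theorem 3.1 of [3], which uses only that $SR_{\hat\lambda,\hat\nu}$ is nonexpansive.

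For $x\in\Omega(\lambda)$, the *gap* $g=F_{2,\nu}x-x$ satisfies

$$g\in\lambda\mathcal F_1x,\qquad-g\in\nu\mathcal F_2(x+g).\tag{3.3}$$

**Lemma 3.1** *If $x\in\Omega(\lambda)$ and $x'\in\Omega(\lambda')$ have gaps $g$ and $g'$, then*

$$\|g'-g\|^2\le\frac{\lambda'-\lambda}{\lambda}\langle g,x-x'\rangle.$$

*Proof* By (3.3), monotonicity of $\mathcal F_2$ gives $\|g'-g\|^2\le\langle g'-g,x-x'\rangle$. Monotonicity of $\mathcal F_1$ gives $\langle g',x-x'\rangle\le(\lambda'/\lambda)\langle g,x-x'\rangle$. □

In particular $g=g(\lambda)$ does not depend on $x$, a fact due to Bauschke, Combettes and Reich [13].

We call $\lambda\in P$ *$h$-regular* if for every small $\sigma>0$ there are $\lambda_\pm\in P$ with $\pm(\lambda_\pm-\lambda)\ge\sigma$, and *test points* $x_\pm\in\Omega(\lambda_\pm)$, bounded as $\sigma\to0$, such that for each $p\in\Omega(\lambda)$

$$|\lambda_\pm-\lambda|+\|g(\lambda_\pm)-g(\lambda)\|+|\langle g(\lambda),x_\pm-p\rangle|=O(\sigma^h).\tag{3.4}$$

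Let $Z_h$ be the set of points of $P$ that are not $h$-regular. It depends only on $C,F_1,F_2,K,\nu$ and $h$.

**Lemma 3.2** *Let $Q\subset P$ be compact and let $x(\lambda)\in\Omega(\lambda)$ be bounded on $Q$. Then $\mathcal H^h$-almost every point of $Q$ is $h$-regular, with $\lambda_\pm\in Q$ and $x_\pm=x(\lambda_\pm)$. Moreover, $P$ is $\sigma$-compact and $\mathcal H^h(Z_h)=0$.*

*Proof* Choose $m$ so that $Q\subset[1/m,m]$ and $\|x(\cdot)\|,\|g(\cdot)\|\le m$ on $Q$. For a chain $\lambda_0<\dots<\lambda_n$ in $Q$, write $x_i=x(\lambda_i)$, $g_i=g(\lambda_i)$ and $\Sigma=\sum_{i<n}\langle g_i,x_i-x_{i+1}\rangle$. By Lemma 3.1 the terms of $\Sigma$ are nonnegative, and the Cauchy–Schwarz inequality gives

$$\sum_{i<n}\|g_{i+1}-g_i\|\le m\sqrt\Sigma.$$

Summation by parts yields

$$\Sigma=\langle g_0,x_0\rangle-\langle g_n,x_n\rangle+\sum_{i<n}\langle g_{i+1}-g_i,x_{i+1}\rangle\le2m^2+m^2\sqrt\Sigma.$$

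So $\Sigma$ is bounded independently of the chain. The same is then true of $\sum_{i<n}w(\lambda_i,\lambda_{i+1})$, where

$$w(\lambda,\lambda')=\lambda'-\lambda+\|g(\lambda')-g(\lambda)\|+\langle g(\lambda),x(\lambda)-x(\lambda')\rangle.$$

Let $U(\lambda)$ be the supremum of these sums over chains ending at $\lambda$. Then $U$ is bounded, and $U(\lambda')-U(\lambda)\ge w(\lambda,\lambda')$ for $\lambda<\lambda'$ in $Q$.

For $t\in[\min Q,\max Q]$, let $t^+=\min(Q\cap[t,\infty))$ and $t^-=\max(Q\cap(0,t])$. Apply Lemma 2.2 to the nondecreasing functions $t\mapsto U(t^\pm)$, and set $\lambda_\pm=(\lambda\pm\sigma)^\pm$. For $\mathcal H^h$-almost every $\lambda\in Q$ we obtain

$$w(\lambda_-,\lambda)+w(\lambda,\lambda_+)=O(\sigma^h).$$

This gives (3.4) for $p=x(\lambda)$. For any other $p\in\Omega(\lambda)$, Lemma 3.1 gives $\pm\langle g(\lambda),p-x_\pm\rangle\ge0$. Letting $\sigma\to0$ shows that $\langle g(\lambda),p-x(\lambda)\rangle=0$, so (3.4) holds for $p$ too.

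Finally, $P$ is the union of the sets $\{\lambda\in[1/m,m]:\Omega(\lambda)\text{ has a point of norm}\le m\}$. These are compact, by weak compactness of balls, (2.1) and demiclosedness. The first assertion applies to each of them. □

In the next two lemmas $\lambda$ is $h$-regular, $g=g(\lambda)$, and

$$\varrho(\sigma)=\max_\pm\|x_\pm-\tilde x\|,\qquad\epsilon=|\hat\lambda-\lambda|+|\hat\nu-\nu|.$$

The function $\varrho$ is bounded. The letter $M$ denotes constants that may depend on $\lambda$ and the data, but not on $x$, $\sigma$ or the choice of $\Phi$.

**Lemma 3.3** *Let $\sigma$ and $\epsilon/\sigma$ be sufficiently small. For $x\in C$ with $\|x-\tilde x\|\le1$, put $z=R_{\hat\lambda,\hat\nu}x$ and $v=Sz$, where $S\in\mathcal S$. There is a number*

$$D\ge\tfrac12\|x-z\|^2+\|z-\tilde x\|^2-\|v-\tilde x\|^2\tag{3.5}$$

*such that*

$$\|v-\tilde x\|^2\le\|x-\tilde x\|^2-\tfrac12D+M\varrho(\sigma)\frac\epsilon\sigma\|x-v\|+M\epsilon\sigma^h.\tag{3.6}$$

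*Proof* Step 1. We derive an energy identity. Put $y=F_{2,\hat\nu}x$, $\tilde y=\tilde x+g$, $a=\hat\lambda/\lambda-1$, $b=\hat\nu/\nu-1$, and

$$u_1=\frac{y-z}{1+a}-g,\qquad u_2=\frac{x-y}{1+b}+g.$$

Then $u_1+g\in\lambda\mathcal F_1z$ and $u_2-g\in\nu\mathcal F_2y$. By (3.3) and Lemma 2.1, the numbers

$$E_1=\langle u_1,z-\tilde x\rangle,\qquad E_2=\langle u_2,y-\tilde y\rangle,\qquad E_3=\|z-\tilde x\|^2-\|v-\tilde x\|^2$$

are nonnegative. Set

$$d_1=(y-\tilde y)-(z-\tilde x)=(1+a)u_1+ag,\qquad d_2=(x-\tilde x)-(y-\tilde y)=(1+b)u_2-bg.$$

Let $d^2=\|d_1\|^2+\|d_2\|^2$ and $D=d^2+E_1+E_2+E_3$. Since $d_1+d_2=x-z$, (3.5) holds. Also $\|u_i\|\le M(d+\epsilon)$. With $Y=\langle g,z-\tilde x\rangle$ and $|a|,|b|\le\frac12$, expanding the squares gives

$$\begin{aligned}\|x-\tilde x\|^2-\|v-\tilde x\|^2&=d^2+2(1+a)E_1+2(1+b)E_2+E_3+2(a-b)Y-2b\langle g,d_1\rangle\\&\ge D-M\epsilon(|Y|+d).\end{aligned}\tag{3.7}$$

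Step 2. We estimate $Y$. Let $(\lambda',x')$ be either of $(\lambda_\pm,x_\pm)$. Put $g'=g(\lambda')$, $y'=x'+g'$, $w=g'-g$ and $\varsigma=\lambda/\lambda'-1$. Monotonicity gives

$$\langle u_1-w-\varsigma g',z-x'\rangle\ge0,\qquad\langle u_2+w,y-y'\rangle\ge0.$$

Add these, using $(y-y')-(z-x')=d_1-w$ and $\tilde y-y'=\tilde x-x'-w$:

$$\varsigma\langle g',z-x'\rangle\le E_1+E_2+\langle u_1+u_2,\tilde x-x'\rangle+\langle w,d_1-u_2-w\rangle.\tag{3.8}$$

The last term is at most $\frac14\|d_1-u_2\|^2\le M(d^2+\epsilon^2)$. For the preceding term, write

$$u_1+u_2=(x-v)+(v-z)+(b-a)g-(au_1+bu_2).$$

The inner products of these four summands with $\tilde x-x'$ are at most

$$\varrho(\sigma)\|x-v\|,\qquad\tfrac12E_3,\qquad M\epsilon\sigma^h,\qquad M(d^2+\epsilon^2),$$

respectively. The third bound is (3.4). The second holds because $x'\in K$ and

$$2\langle v-z,\tilde x-x'\rangle=E_3+\|v-x'\|^2-\|z-x'\|^2.$$

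As $\epsilon\le\sigma\le\sigma^h$, the right side of (3.8) is at most $MD+\varrho(\sigma)\|x-v\|+M\epsilon\sigma^h$.

By (3.4), $\langle g',z-x'\rangle=Y+O(\sigma^h)$. The two test points provide both signs of $\varsigma$, with $|\varsigma|\ge\sigma/(2\lambda)$. Hence

$$|Y|\le\frac M\sigma\big(D+\varrho(\sigma)\|x-v\|\big)+M\sigma^h.\tag{3.9}$$

Insert (3.9) in (3.7). Since $M\epsilon d\le D/4+M^2\epsilon^2$ and $\epsilon/\sigma$ is small, (3.6) follows. □

**Lemma 3.4** *Let $0<\delta\le\frac12$. Consider a sequence of mappings (3.2), numbers $\sigma>0$ and points $x\in C$ with $\delta\le\|x-\tilde x\|\le1$, the index being suppressed. Suppose that $\alpha,\beta,\sigma,\epsilon/\sigma\to0$ and $\epsilon\sigma^h=o(\beta)$. Then neither of the following can hold along the sequence:*

(a) $\|\Phi x-\tilde x\|=\|x-\tilde x\|+\|\Phi x-x\|$;

(b) $\|\Phi x-\tilde x\|\ge\|x-\tilde x\|$ *and* $\varrho(\sigma)\epsilon/\sigma=o(\sqrt\beta)$.

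*Proof* In either case $\Gamma:=\|\Phi x-\tilde x\|^2-\|x-\tilde x\|^2\ge0$. The points $v$ are bounded, so (3.2) gives $\|\Phi x-v\|\le M\beta$ and

$$\|\Phi x-\tilde x\|^2\le\|v-\tilde x\|^2-2\beta\langle(A-I)v,v-\tilde x\rangle+o(\beta).$$

Together with (3.6), this yields

$$\Gamma+\tfrac12D+2\beta\langle(A-I)v,v-\tilde x\rangle\le M\varrho(\sigma)\frac\epsilon\sigma\|x-v\|+o(\beta).$$

In case (a), $\|x-v\|\le\Gamma/(2\delta)+M\beta$. In case (b) we use $\|x-v\|\le M\sqrt D$, which follows from (3.5) and Lemma 2.1. In both cases the right side is eventually at most $\Gamma+D/4+o(\beta)$. Consequently

$$D\to0,\qquad\limsup\langle(A-I)v,v-\tilde x\rangle\le0.$$

Thus $x-z\to0$ and $z-v\to0$. Pass to a subsequence with $x\rightharpoonup p$. By (2.1), demiclosedness and Lemma 2.1, $p\in\Omega(\lambda)$. Now (3.1) gives

$$\liminf\langle(A-I)v,v-\tilde x\rangle\ge\kappa\delta^2+\langle(A-I)\tilde x,p-\tilde x\rangle>0,$$

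a contradiction. □

**Theorem 3.1** *Let $0<h\le1$ and $\lambda\in P\setminus Z_h$. If $\epsilon_t=o(\theta_t^{1/(1+h)})$, then the net (1.2) converges strongly to $\tilde x(\lambda)$.*

*Proof* Let $B$ be the closed ball of radius $\delta\le\frac12$ about $\tilde x$. The contraction $P_B\Phi_t$ maps $B\cap C$ into itself, so it has a fixed point $x$ there. If $\Phi_tx\in B$, then $x=x_t$. Otherwise $\|x-\tilde x\|=\delta$ and the equality in Lemma 3.4(a) holds. By that lemma, with $\sigma=\theta_t^{1/(1+h)}$, this cannot happen along a sequence $t\to0$. Hence $x_t\in B$ for all small $t$. □

**Theorem 3.2** *The sequence (1.3) converges strongly to $\tilde x(\lambda)$, from every starting point, in each of the following cases:*

(i) *$0<h\le1$, $\lambda\in P\setminus Z_h$ and $\epsilon_n=o(\beta_n^{(2+h)/(2+2h)})$;*

(ii) *$\lambda\in P\setminus Z$ and $\epsilon_n=O(\beta_n^{3/4})$, where $Z$ is a Lebesgue null set that depends on the data but not on the parameter sequences.*

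*Proof* Step 1. Suppose that $\lambda$ is $h$-regular and that some $\sigma_n\to0$ satisfies

$$\epsilon_n/\sigma_n\to0,\qquad\epsilon_n\sigma_n^h=o(\beta_n),\qquad\varrho(\sigma_n)\epsilon_n/\sigma_n=o(\sqrt{\beta_n}).\tag{3.10}$$

Fix $\delta\in(0,\frac12]$. By Lemma 3.4(b), for large $n$ the mapping $\Phi_n$ moves every $x\in C$ with $\delta\le\|x-\tilde x\|\le2\delta$ closer to $\tilde x$. For $\|x-\tilde x\|\le\delta$ we have

$$\|\Phi_nx-\tilde x\|\le\delta+\|\Phi_n\tilde x-\tilde x\|=\delta+o(1).$$

So the orbit started at $\tilde x$ at a sufficiently late time stays within $2\delta$ of $\tilde x$. Its distance from $x_n$ tends to zero, because $\prod(1-\kappa\beta_n)=0$. Since $\delta$ is arbitrary, $x_n\to\tilde x$.

Step 2. In case (i), (3.10) holds with $\sigma_n=\beta_n^{1/(2+2h)}$.

Step 3. We prove (ii). Use (1.2) with zero drift, a fixed $S$, and $\theta_t=t=1/j$. For each large $j$, its solution is continuous in $\lambda$, by (2.1) and the contraction property. By Theorem 3.1 these functions converge to $\tilde x(\lambda)$ almost everywhere on $P$. Egorov's theorem therefore covers almost all of $P$ by countably many compact sets on which $\tilde x(\cdot)$ is continuous.

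Apply Lemma 3.2 to each of these sets, with $h=1$ and $x(\cdot)=\tilde x(\cdot)$. Almost every $\lambda\in P$ is then $1$-regular with $\varrho(\sigma)\to0$. For such $\lambda$ put

$$\delta_n=\max\Big\{\beta_n^{1/4},\ \sup_{\sigma\le\beta_n^{1/4}}\varrho(\sigma)^{1/2}\Big\}\to0,\qquad\sigma_n=\delta_n\beta_n^{1/4}.$$

The three quantities in (3.10) are $O(\beta_n^{1/4})$, $O(\delta_n\beta_n)$ and $O(\delta_n\sqrt{\beta_n})$, so Step 1 applies. □

**Remark 3.1** The variation conditions in (C3)–(C7) of [3] are not needed here. For $\beta_n=1/n$, Theorem 3.2(ii) admits the drift $n^{-3/4}$, which is neither summable nor $O(\beta_n)$.

## 4 Examples

Let $C=H=\mathbb R\oplus\ell^2(\mathbb C)$, regarded as a real Hilbert space. Write $e=(1,0)$, and let $e_k$ be the standard unit vectors of $\ell^2$. Take trivial constraints ($T=I$ and $\Theta_i=\varphi_i=B_i=0$), and

$$F_1=F,\quad F_2\equiv-e,\quad A=\tfrac32I,\quad V=0,\quad G=I,\quad\mu=1,$$

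$$\nu_t=\nu_n=\nu=1,\quad\theta_t=t,\quad\alpha_n=0,\quad\beta_n=1/n.$$

Then $z=R_{\lambda,1}x$ means $z+\lambda Fz=x+e$, and $\Omega(\lambda)=F^{-1}(\tau e)$ with $\tau=1/\lambda$. The methods become

$$x_t=\big(1-\tfrac t2-t^2\big)R_{\lambda_t,1}x_t,\qquad x_{n+1}=\big(1-\tfrac1{2n}\big)R_{\lambda_n,1}x_n.\tag{4.1}$$

Fix $h\in(0,1]$ and a nondecreasing unbounded function $\varpi:[1,\infty)\to[1,\infty)$.

We assemble $F$ from *blocks*: continuous monotone mappings

$$(\psi_k,\zeta_k):\mathbb R\times\{w\in\mathbb C:|w|\le\rho_k\}\to\mathbb R\times\mathbb C,\qquad\sum_k\sup|\psi_k|<\infty.$$

For $u=(\tau,(w_k))\in H$ with $|w_k|\le\rho_k$ and $(\zeta_k(\tau,w_k))_k\in\ell^2$, put

$$X(u)=u+\Big(\sum_k\psi_k(\tau,w_k),\ (\zeta_k(\tau,w_k))_k\Big).$$

**Lemma 4.1** *There is a firmly nonexpansive $F:H\to H$ with $F(X(u))=u$ whenever $X(u)$ is defined. If every block is the gradient of a convex function, $F$ can be chosen to be one as well.*

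*Proof* Summing over the blocks shows that $X-I$ is monotone. Let $F$ be the resolvent of a maximal monotone extension; it is everywhere defined by Minty's theorem. In the gradient case $X-I$ is cyclically monotone. By Rockafellar's theorem the extension can then be taken to be a subdifferential $\partial f$, and $F=\nabla(f+\frac12\|\cdot\|^2)^*$. See [14] for these theorems. □

The first example shows that Theorem 3.1 is sharp.

**Theorem 4.1** *Let $s=1/(1+h)$. There are a firmly nonexpansive gradient $F$ of a convex function and an $h$-full set $\mathcal E\subset P$ with the following property. For each $\lambda\in\mathcal E$ there are a locally Lipschitzian $\lambda_t\to\lambda$ and a sequence $\lambda_n\to\lambda$ with*

$$|\lambda_t-\lambda|=O(t^s\varpi(1/t)),\qquad|\lambda_n-\lambda|=O(n^{-s}\varpi(n)),\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty,$$

*for which neither method in (4.1) converges strongly.*

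*Proof* Step 1. We construct $F$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$. For increasing powers of two $q_k\ge2$, put

$$\mathcal T_k=\{j/q_k:j\text{ odd},\ |j|\le kq_k\},\qquad\ell_k=(2^kq_k)^{-1/h},\qquad\rho_k=\ell_k^{1+h},$$

$$\phi_k(\tau)=\sum_{\tau'\in\mathcal T_k}\chi\big((\tau-\tau')/\ell_k\big).$$

Choose $q_k$ recursively so large that $q_k^{-1/h}\sum_{j<k}\sup|\phi_j'|\le1$ and $\varpi(1/\rho_k)\ge k2^{k/h}$. Let the $k$th block be the gradient of

$$\Psi_k(\tau)+\phi_k(\tau)\operatorname{Re}w+\frac{|w|^2}{2\rho_k},\qquad\text{where }\Psi_k'(\tau)=\rho_k\int_{-\infty}^\tau\big(|\phi_k''|+|\phi_k'|^2\big).$$

For $|w|\le\rho_k$ the second derivative in $\tau$ is at least $\rho_k|\phi_k'|^2$, so the Hessian is positive semidefinite. Also $|\psi_k|\le M\rho_kkq_k/\ell_k=Mk2^{-k}$. Lemma 4.1 provides $F$.

Step 2. We choose $\mathcal E$. Consider the $\tau>0$ that lie within $q_k^{-1/h}$ of $\mathcal T_k$ for infinitely many $k$. They form an $h$-full set by Lemma 2.3. Remove those lying in the supports of infinitely many $\phi_k$. The removed set is $\mathcal H^h$-null, because $\sum kq_k\ell_k^h<\infty$. Let $\mathcal E$ consist of the reciprocals of the remaining $\tau$. For these, $X(\tau e)$ is defined, so $\mathcal E\subset P$.

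Step 3. We choose the drift. Fix $\lambda=1/\tau\in\mathcal E$. Let $k$ run through the large indices for which some $\tau_k\in\mathcal T_k$ satisfies $|\tau_k-\tau|\le q_k^{-1/h}$, and put $n_k=\lceil k/\rho_k\rceil$. Set $\lambda_n=1/\tau_k$ on the disjoint ranges $n_k\le n<2n_k$, and $\lambda_n=\lambda$ elsewhere. Let $\lambda_t$ take the value $\lambda_n$ at $t=1/n$ and be linear in between. Since

$$q_k^{-1/h}=2^{k/h}\rho_k^s\le M\varpi(1/\rho_k)n_k^{-s},\qquad\sum q_k^{-1/h}<\infty,$$

the stated bounds hold.

Step 4. We prove divergence. Put $X_k=X(\tau_ke-\frac12\rho_ke_k)$. We have $\phi_j(\tau_k)=0$ for $j>k$, and $\sum_{j<k}\phi_j(\tau_k)\le1+\sum_j\phi_j(\tau)$. So the $X_k$ are defined and bounded, and $\langle X_k,e_k\rangle\to\frac12$. If $z=R_{1/\tau_k,1}x$, monotonicity of $F$ at $z$ and $X_k$ gives

$$\|x-X_k\|^2-\|z-X_k\|^2\ge2\langle x-z,z-X_k\rangle\ge\frac{\rho_k}{\tau_k}\langle e_k,X_k-z\rangle.\tag{4.2}$$

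Suppose one of the methods converges strongly. Then so do the corresponding points $z$. Since $e_k\rightharpoonup0$, the right side of (4.2) is eventually at least $\lambda\rho_k/4\ge\lambda k/(4n_k)$.

For the implicit method at $t=1/n_k$, the left side of (4.2) is at most $M/n_k$, a contradiction. For the explicit method we obtain

$$\|x_{n+1}-X_k\|^2\le\|x_n-X_k\|^2-\frac{\lambda k/4-M}{n_k},\qquad n_k\le n<2n_k.$$

Summing over this range contradicts boundedness as $k\to\infty$. □

The second example shows that Theorem 3.2 is sharp, and separates the two methods.

**Theorem 4.2** *Let $s=(2+h)/(2+2h)$. There are a firmly nonexpansive $F$ and an $h$-full set $\mathcal E$, with $\mathcal E=(0,\infty)$ when $h=1$, such that:*

(i) *for every $\lambda>0$, $\Omega(\lambda)$ is a single point $x^*(\lambda)$, which depends continuously on $\lambda$;*

(ii) *for every $\lambda>0$ and every choice of $\lambda_t\to\lambda$, the implicit method in (4.1) converges strongly to $x^*(\lambda)$;*

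(iii) *for every $\lambda\in\mathcal E$ there is a sequence $\lambda_n\to\lambda$ with*

$$|\lambda_n-\lambda|=O(n^{-s}\varpi(n)),\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty,$$

*for which the explicit method in (4.1) has no strong limit, whatever the starting point.*

*Proof* Step 1. We construct oscillating profiles. For $k\ge1$ and a large integer $q$, put $\ell=q^{-1/h}$. Define a smooth compactly supported $\phi_{k,q}:\mathbb R\to\mathbb C$ and a set $W_{k,q}$ as follows.

- If $h=1$, let $\phi_{k,q}(\tau)=\chi_k(\tau)\exp(i\tau/\ell)$ and $W_{k,q}=[-k,k]$. Here $0\le\chi_k\le1$ is a smooth cutoff equal to $1$ on $[-k-1,k+1]$.
- If $h<1$, let $\phi_{k,q}(\tau)=\sum_{|j|\le kq}\chi((\tau-j/q)/\ell)$ and $W_{k,q}=\bigcup_{|j|\le kq}[j/q-\ell,j/q+\ell]$. Here $\chi$ is smooth and supported in $(-3,3)$, with $|\chi|\le3$ and $\chi(t)=t$ on $[-2,2]$. The summands have disjoint supports for large $q$.

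In both cases, for large $q$ and with $C_k$ independent of $q$,

$$|\phi_{k,q}|\le3,\qquad\int|\phi_{k,q}''|\le C_k\ell^{-1-h}.$$

Moreover, for $\tau\in W_{k,q}$,

$$|\phi_{k,q}'(\tau)|=1/\ell,\qquad|\phi_{k,q}''|\le\ell^{-1-h}\ \text{ on }[\tau-\ell,\tau+\ell].\tag{4.3}$$

Step 2. We construct $F$. Given integers $b_k$ and $q_k$, put

$$\ell_k=q_k^{-1/h},\qquad L_k=\ell_k^{-1-h},\qquad\rho_k=b_k/L_k,\qquad\phi_k=b_k^{-2}\phi_{k,q_k},$$

$$\psi_k(\tau,w)=\rho_k\int_{-\infty}^\tau|\phi_k''|-\langle\phi_k'(\tau),w\rangle,\qquad\zeta_k(\tau,w)=\phi_k(\tau)+iL_kw.$$

The quadratic form of the Jacobian of this block, in a direction $(t,w')$, equals $t^2(\rho_k|\phi_k''|-\langle\phi_k'',w\rangle)$. This is nonnegative for $|w|\le\rho_k$, so the block is monotone. It is also Lipschitzian, and $|\psi_k|\le2\rho_k\int|\phi_k''|\le2C_k/b_k$.

Let $\Gamma_k$ be the sum of the Lipschitz constants of blocks $1,\dots,k-1$, and let $L_0=1$. At stage $k$, choose first $b_k$ and then $q_k$ so large that Step 1 applies and

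$$b_k\ge2^k(1+\Gamma_k)^2,\qquad b_k\ge2^k(2C_k+3)L_{k-1},\qquad q_k\ge b_k^4,\qquad\varpi(L_k)\ge b_k^3.\tag{4.4}$$

Then $L_k\ge b_k^8\ge(2L_{k-1})^8$, and

$$\sum_{j>k}\big(\sup|\psi_j|+\sup|\phi_j|\big)\le1/L_k.\tag{4.5}$$

Lemma 4.1 provides $F$. Let $\mathcal E$ be the set of $\lambda>0$ with $1/\lambda\in W_{k,q_k}$ for infinitely many $k$. It is $(0,\infty)$ if $h=1$, and it is $h$-full by Lemma 2.3 if $h<1$.

Step 3. We prove (i) and (ii). The point $x^*(\lambda)=X(\tau e)$, with $\tau=1/\lambda$, lies in $\Omega(\lambda)$ and is continuous in $\lambda$ by (4.5). Suppose that $Fx=\tau e$. For small $v$ on any real coordinate axis, monotonicity gives $\langle X(\tau e+v)-x,v\rangle\ge0$. Letting $v\to0$ from both sides yields $x=X(\tau e)$.

For (ii), the point $z_t=R_{\lambda_t,1}x_t$ satisfies $\lambda_tFz_t=e-(t/2+t^2)z_t$. Monotonicity gives $\langle z_t,z_t-x^*(\lambda_t)\rangle\le0$, so

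$$\|z_t\|\le\|x^*(\lambda_t)\|\to\|x^*(\lambda)\|.$$

Hence $Fz_t\to\tau e$. By maximal monotonicity of $F$ and (i), $z_t\rightharpoonup x^*(\lambda)$. The norm bound makes this convergence strong, and (ii) follows.

Step 4. We choose the drift. Fix $\lambda=1/\tau\in\mathcal E$ and write $x^*=x^*(\lambda)$. Let $k$ run through the large indices with $\tau\in W_{k,q_k}$. We drop the index from $b_k,\ell_k,L_k$. All implied constants below are independent of $k$.

On the three-dimensional space $H_k=\mathbb Re\oplus\mathbb Ce_k$, consider the skew operator

$$J(t,w)=\big(-\langle\phi_k'(\tau),w\rangle,\ t\phi_k'(\tau)+iLw\big).$$

Put $c=|\phi_k'(\tau)|=1/(b^2\ell)$ and $\Lambda=\sqrt{L^2+c^2}\in[L,2L]$. Identify the plane $\Pi=(\ker J)^\perp\subset H_k$ with $\mathbb C$ so that $J$ acts on it as multiplication by $i\Lambda$. Since $\|Je\|=c$, the projection $p$ of $e$ onto $\Pi$ has norm $c/\Lambda$. Define

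$$\omega=\frac\lambda\Lambda,\qquad m=\Big\lfloor\frac{L^2}b\Big\rfloor,\qquad n_k=bm,\qquad a=\frac\Lambda{cm},\qquad f_j=a\cos(\omega j).$$

Set $\lambda_{n_k+j}=\lambda(1-f_j)$ for $0\le j<m$, and $\lambda_n=\lambda$ outside these ranges. The ranges are disjoint, and $n\asymp L^2$ on the $k$th one. There, by (4.4),

$$a\asymp\frac{b^3\ell}L=b^3L^{-2s}=O(n^{-s}\varpi(n)).$$

Also $a=O(1/L)$, because $\ell\le b^{-4}$. The $k$th range contributes at most $\lambda(2a+am\omega)=O(1/L+b^2\ell)=O(2^{-k})$ to the variation of $\{\lambda_n\}$. So the bounds in (iii) hold.

Step 5. We construct a resonant model orbit. In the plane $\Pi$, let

$$\xi_0=0,\qquad\xi_{j+1}=\exp(i\omega)(\xi_j+f_jp),\quad0\le j<m.$$

Since $a\|p\|=1/m$, we have $\|\xi_j\|\le1$. Since $m\omega\asymp L/b\to\infty$,

$$\|\xi_m\|=\frac1m\Big|\sum_{j<m}\exp(-i\omega j)\cos(\omega j)\Big|=\frac12+O\Big(\frac1{m\omega}\Big)\to\frac12.\tag{4.6}$$

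For $n=n_k+j$ put $v_j=(\xi_j-\xi_{j+1}+f_je)/\lambda_n\in H_k$. The points $\hat x_j=x^*+\xi_j$ satisfy

$$\hat x_{j+1}+\lambda_n(\tau e+v_j)=\hat x_j+e.\tag{4.7}$$

We have $\|v_j\|=O(1/L)$. Because $Je=Jp$,

$$Jv_j=\frac{i\Lambda(\exp(-i\omega)-1)}{\lambda_n}\,\xi_{j+1}=\xi_{j+1}+O(1/L).\tag{4.8}$$

For large $k$ we have $\|v_j\|\le\min\{\rho_k,\ell\}$, since $\rho_kL=b$ and $\ell L=q_k$. Thus $X(\tau e+v_j)$ is defined. We estimate $X(\tau e+v_j)-x^*-Jv_j$ term by term.

- The identity and the blocks before the $k$th contribute at most $(1+\Gamma_k)\|v_j\|$.
- The blocks after the $k$th contribute at most $2/L$, by (4.5).
- By (4.3), $|\phi_k''|\le L/b^2$ on $[\tau-\ell,\tau+\ell]$. So the increment of the $k$th block differs from $Jv_j$ by at most $2\rho_kLb^{-2}\|v_j\|+L\|v_j\|^2=O(1/L)$.

Put $\eta_j=X(\tau e+v_j)-\hat x_{j+1}$. These estimates, with (4.8) and (4.4), give

$$F(\hat x_{j+1}+\eta_j)=\tau e+v_j,\qquad\sum_{j<m}\|\eta_j\|^2=O\Big(\frac{m(1+\Gamma_k)^2}{L^2}\Big)=O(2^{-k}).\tag{4.9}$$

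Step 6. We show that the method follows the model. The point is that the defects $\eta_j$ accumulate only through their squares. Let $n=n_k+j$, $z_n=R_{\lambda_n,1}x_n$ and $d=\lambda_n(Fz_n-\tau e-v_j)$. By (4.7), $x_n-\hat x_j=z_n-\hat x_{j+1}+d$. By (4.9) and monotonicity, $\langle d,z_n-\hat x_{j+1}\rangle\ge\langle d,\eta_j\rangle$. Hence

$$\|z_n-\hat x_{j+1}\|^2\le\|x_n-\hat x_j\|^2-2\langle d,\eta_j\rangle-\|d\|^2\le\|x_n-\hat x_j\|^2+\|\eta_j\|^2.\tag{4.10}$$

Suppose that $\{x_n\}$ converges strongly. Then $\|x_{n+1}-z_n\|=O(1/n)$ and $\lambda_nFz_n\to e$, so the limit is $x^*$. Induction on $j$ in (4.10) gives

$$\|x_{n_k+m}-x^*-\xi_m\|\le\|x_{n_k}-x^*\|+\Big(\sum_{j<m}\|\eta_j\|^2\Big)^{1/2}+O(m/n_k).$$

The right side tends to zero, since $m/n_k=1/b_k$. This contradicts (4.6). □

**Corollary 4.1** *Let $\theta_t=t$ and $\beta_n=1/n$.*

(i) *Let $\{a_n\}$ be positive and nondecreasing. Vanishing drifts of size $O(a_nn^{-3/4})$ are all tolerated by (1.3), for all data and almost every $\lambda\in P$, if and only if $\{a_n\}$ is bounded.*

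(ii) *Consider the set of $\lambda\in P$ at which some drift $O(t^s)$, respectively $O(n^{-s})$, destroys strong convergence to $\tilde x(\lambda)$. The supremum of its Hausdorff dimension over all data is*

$$\frac{1-s}s\ \text{ for (1.2), }\ \tfrac12\le s<1;\qquad\frac{2-2s}{2s-1}\ \text{ for (1.3), }\ \tfrac34\le s<1.$$

*Proof* Part (i) combines Theorems 3.2(ii) and 4.2. For (ii), let $h_0$ be the stated value. If $h_0<h\le1$, the set lies in $Z_h$ by Theorems 3.1 and 3.2(i). If $0<h<h_0$, Theorems 4.1 and 4.2 with $\varpi(n)=1+\log n$ give data for which it is $h$-full. □

**Remark 4.1** With constant $r$-parameters, the examples satisfy all the hypotheses of Theorems 3.2 and 3.3 of [3], including (C1)–(C7). Those theorems therefore need an additional assumption, such as a rate for the drift.

## 5 Application

Suppose that $F_i=\nabla f_i$ for convex, continuously differentiable $f_1,f_2$. Then (1.1) is the optimality condition for

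$$\min_{x,y\in C}\ \lambda f_1(x)+\nu f_2(y)+\tfrac12\|x-y\|^2.$$

For this problem the explicit method tolerates as much drift as the implicit one.

**Theorem 5.1** *Let $F_1,F_2$ be as above, $0<h\le1$ and $\lambda\in P\setminus Z_h$. If $\epsilon_n=o(\beta_n^{1/(1+h)})$, then (1.3) converges strongly to $\tilde x(\lambda)$. The exponent cannot be lowered.*

*Proof* We use the notation of Lemma 3.3. The operators $\mathcal F_1,\mathcal F_2$ are now cyclically monotone. Applying this to the cycles $(z,\tilde x,x')$ and $(y,\tilde y,y')$ gives

$$\langle w+\varsigma g',z-x'\rangle\le E_1,\qquad-\langle w,y-y'\rangle\le E_2.$$

In place of (3.8) we therefore have

$$\varsigma\langle g',z-x'\rangle\le E_1+E_2+\langle w,d_1-w\rangle\le D.$$

So (3.9), (3.6) and Lemma 3.4 hold with $\varrho$ replaced by $0$. Step 1 of the proof of Theorem 3.2 now applies with $\sigma_n=\beta_n^{1/(1+h)}$. Sharpness is Theorem 4.1. □

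## 6 Conclusions

The methods of [3] need a rate for the convergence of their parameters, but for almost every solvable $\lambda$ that rate is much slower than general perturbation theory requires. The sharp exponent is $1/2$ for the implicit method and $3/4$ for the explicit one. The difference comes from resonance and disappears for gradients of convex functions.

Our lower bounds use an infinite-dimensional space, and we have not determined the thresholds in a fixed finite dimension. The endpoint case, with $O$ in place of $o$, is settled here only for the exponent $3/4$.

## References

1. Ceng, L.C., Wang, C.Y., Yao, J.C.: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375–390 (2008)
2. Jung, J.S.: Strong convergence of some iterative algorithms for a general system of variational inequalities. J. Nonlinear Sci. Appl. **10**, 3887–3902 (2017)
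3. Wang, Q.W., Guan, J.L., Ceng, L.C., Hu, B.: General iterative methods for systems of variational inequalities with the constraints of generalized mixed equilibria and fixed point problem of pseudocontractions. J. Inequal. Appl. **2018** (2018)
4. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
5. López, G., Martín-Márquez, V., Xu, H.K.: Perturbation techniques for nonexpansive mappings with applications. Nonlinear Anal. Real World Appl. **10**, 2369–2383 (2009)
6. Alber, Y., Ryazantseva, I.: Nonlinear Ill-Posed Problems of Monotone Type. Springer, Dordrecht (2006)
7. Dumitru, N., Leuştean, L.: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798 (2026)
8. Le, B.K., Mordukhovich, B.S., Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
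9. Struwe, M.: The existence of surfaces of constant mean curvature with free boundaries. Acta Math. **160**, 19–64 (1988)
10. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
11. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
12. Beresnevich, V., Velani, S.: A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. Ann. Math. **164**, 971–992 (2006)
13. Bauschke, H.H., Combettes, P.L., Reich, S.: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283–301 (2005)
14. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
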